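# Exact Gain Ranges and Triggering Limits of the Separation Principle for Prescribed-Time Consensus Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric Lyapunov equations (PLEs) yield prescribed-time controllers and observers that can be tuned separately, but the known tuning ranges are only sufficient. This paper studies the limits of the event-triggered scheme of Chen, Ye and Wen (2026), for agents of order $n$ with a triangular Lipschitz nonlinearity on an attack-free network. With continuous updating, errors and inputs vanish at a power rate if and only if the controller coefficient exceeds $g_n$ and the observer coefficient exceeds $2n$. Here $g_2=3$, and otherwise $g_n$ is the largest root of $L_n=-1$, where $L_n$ is the Laguerre polynomial. This asymptotically halves the published controller bound. A triggering rule with a small threshold attains both ranges, and for $n\ne2$ no rule extends either half-line. We then show that the published triggering rule fails at all sufficiently large orders. For every gain in the published range, some tracking error blows up, even for linear agents with exact observers. Finally, the largest threshold that the triggering inequality alone can justify is of order $1/n$.

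## 1 Introduction

Prescribed-time control reaches its target at a chosen instant $t_f$ by using gains that grow without bound (Song et al., 2017). PLEs are a convenient source of such gains (Zhou, 2020; Zhou and Shi, 2021; Xie and Zhou, 2026), and they support a separation principle for nonlinear systems (Ye and Song, 2025).

Chen, Ye and Wen (2026), cited below as CYW, extend this approach to event-triggered multi-agent systems. Their controller and observer use the parameters $\gamma_c/(t_f-t)$ and $\gamma_o/(t_f-t)$, with

$$\gamma_c>\max\{4+2\xi,\ t_f\},\qquad \gamma_o>2n+1-1/n, \tag{1}$$

where $\xi$ is a generalized eigenvalue that depends on $n$. The input is refreshed when a sampling error reaches one half of a Lyapunov function. We ask how far (1) can be enlarged, and whether the fraction $1/2$ can be used at every order.

Existing converse results do not decide these questions. Shakouri (2022) and Abdel Aal et al. (2026) show that the gain must be unbounded and non-integrable, which holds for all positive $\gamma_c,\gamma_o$. Aldana-López et al. (2023) study sensitivity to noise. On the positive side, the usual PLE Lyapunov estimate gives $\gamma_c>2+\xi$ for continuously updated state feedback.

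Two obstacles arise. First, exact ranges require locating all roots of two polynomials of arbitrary degree. We do this through Charlier polynomials. Second, a counterexample for a deterministic triggering rule cannot choose its sampling errors. We seek a fixed point of a return map on rays, a viewpoint used for planar systems by Rajan and Tallapragada (2024); see also Postoyan et al. (2023). Here the dimension and the number of events per return both tend to infinity, and the growth appears only beyond first-order averaging.

The contributions are as follows.

i) We find the exact ranges of $\gamma_c$ and $\gamma_o$ under continuous updating, and attain them with a triggering rule that uses only available signals (Theorem 1).

ii) For the full-gain PLE feedback, which is twice that of CYW, we show that on an integrator chain no nondecreasing schedule of the parameter beats the corresponding barrier (Theorem 2).

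iii) We construct a blow-up solution under the rule of CYW for all thresholds between a constant multiple of $n^{-1/3}$ and $1$, whenever $\gamma_c\ge n$ (Theorem 3). Their Theorem 1 is therefore false for large $n$.

iv) For gains in (1), if additional updates are allowed, the largest safe threshold is of order $1/n$. With the full gain, $1/4$ is safe at every order (Theorem 4). Both statements concern linear agents with exact observers.

Since an attacker may stay idle, the negative results also hold under denial-of-service attacks.

*Notations:* We write $s=t_f-t$ and $m^{\underline k}=m(m-1)\cdots(m-k+1)$. Norms are Euclidean. The Laguerre polynomial is $L_n(x)=\sum_j\binom nj(-x)^j/j!$. The largest zeros of $L_n$ and $L_n'$ are $\ell_n$ and $\ell_n'$. Classically, $\ell_n/n\to4$ (Szegő, 1975).

## 2 Preliminaries

### 2.1 System model and control scheme

Let $A$ be the $n\times n$ upper shift matrix, $B=[0,\dots,0,1]^\top$ and $C=[1,0,\dots,0]$. The agents are

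$$\dot x_i=Ax_i+Bu_i+f(t,x_i),$$

with outputs $Cx_i$. Agent $0$ is the leader, and $u_0=0$. The graph has weights $a_{ij}$ and a spanning tree rooted at the leader.

**Assumption 1.** The function $f$ is piecewise continuous in $t$. For some unknown $\theta$, its components satisfy $|f_j(t,y)-f_j(t,y')|\le\theta\sum_{l\le j}|y_l-y_l'|$.

CYW write a separate nonlinearity for each agent, but their growth condition, evaluated at equal states, makes these functions coincide.

Let $P(r)$ and $Q(\varrho)$ be the unique positive definite solutions of

$$A^\top P+PA-PBB^\top P=-rP,\qquad AQ+QA^\top-QC^\top CQ=-\varrho Q,$$

where $r=\gamma_c/s$, $\varrho=\gamma_o/s$ and $\gamma_c,\gamma_o>0$. The hybrid observer of CYW is

$$\sum_ja_{ij}(\dot{\hat x}_{0i}-\dot{\hat x}_{0j})=-\frac\varrho2\sum_ja_{ij}(\hat x_{0i}-\hat x_{0j}),\qquad \hat x_{00}=x_0,$$

$$\dot{\hat x}_i=A\hat x_i+Bu_i+\tfrac12QC^\top C(x_i-\hat x_i)+f(t,\hat x_{0i}).$$

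Fix a follower and put $z=x_i-x_0$, $e=x_i-\hat x_i$, $\zeta=\hat x_{0i}-x_0$ and $u=u_i$. The spanning tree gives $\dot\zeta=-\varrho\zeta/2$. The nominal input is

$$u^*=-\kappa B^\top P(r)\nu,\qquad \nu=\hat x_i-\hat x_{0i}=z-e-\zeta .$$

We consider $\kappa=1/2$, as in CYW, and the full gain $\kappa=1$. Continuous updating means $u=u^*$. Under sampling, $u(t)=u^*(t_k)$ on $[t_k,t_{k+1})$, with $t_0=0$.

With $\bar P=P(r(t_k))$, define

$$V=rz^\top Pz,\qquad \Psi=\big[B^\top\bar P(\nu-\nu(t_k))\big]^2+\big[B^\top(P-\bar P)\nu\big]^2 .$$

The rule of CYW is the case $\sigma=1/2$ of

$$t_{k+1}=\inf\{t>t_k:\ \Psi\ge\sigma V\}. \tag{2}$$

**Definition 1.** Let $\chi=(z,e,\zeta)$. *Tracking is achieved* if, for each $f$ satisfying Assumption 1, there are $M,\mu>0$ such that every solution obeys $|\chi(t)|+|u(t)|\le Ms^\mu|\chi(0)|$ on $[0,t_f)$.

### 2.2 Properties of PLEs

We use the coordinates of the classical Laguerre network. A polynomial in a symbol $D$ denotes the linear form obtained by substituting $z_{j+1}$ for $D^j$ when $j<n$, and $u$ for $D^n$. For $0\le j,k<n$, set

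$$p_k=rD^{n-1-k}(D+r)^k,\quad b_k=1,\quad S_{kj}=\tfrac12\operatorname{sgn}(k-j),\quad (Gp)_k=(k+1)p_k-kp_{k-1}.$$

**Lemma 1.** *One has $V=|p|^2$, $r\,\partial p/\partial r=Gp$, and*

$$B^\top Pz=b^\top p=(D+r)^n-D^n,\qquad (QC^\top)_j=\tbinom nj\varrho^j .$$

*Along $\dot z=Az+Bu$,*

$$\dot p=r\big[(S-\tfrac12I+G/\gamma_c)p+b(u+\tfrac12b^\top p)\big]. \tag{3}$$

*Moreover, $\|G\|\le2n$ and $\lambda_{\max}(G+G^\top)=1+\ell_n\ge2n$.*

**Proof.** Telescoping gives $D^{n-k}(D+r)^k=u+\sum_{j<k}p_j$. For constant $r$, therefore, $\dot p_k=r(u+\sum_{j<k}p_j)$, which is (3) without $G$. Then

$$\frac d{dt}\frac{|p|^2}r=-|p|^2+(b^\top p)^2+2u\,b^\top p .$$

Comparing coefficients shows that the matrix of the positive definite form $|p|^2/r$ solves the first PLE and satisfies $B^\top Pz=b^\top p$. Reversing the order of the coordinates turns the first PLE into the second.

Differentiation gives $r\,\partial p/\partial r=Gp$, and (3) follows from $\dot r=r^2/\gamma_c$. The bound on $\|G\|$ is immediate. Finally, $G+G^\top-I$ has diagonal entries $2k+1$ and off-diagonal entries $-k$. It is the Jacobi matrix whose eigenvalues are the zeros of $L_n$. ∎

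Thus the constant $\xi$ of CYW, the least one with $dP/dr\le(1+\xi)P/r$, equals $\ell_n-1$. Their bound $4+2\xi$ is $2(1+\ell_n)$. With $w=u+\kappa b^\top p$, equation (3) also gives

$$\dot V\le r\Big[-\Big(1-\frac{1+\ell_n}{\gamma_c}\Big)V+(1-2\kappa)(b^\top p)^2+2w\,b^\top p\Big]. \tag{4}$$

### 2.3 Charlier polynomials

The monic Charlier polynomials are $\mathcal C_k(m;\gamma)=\sum_j\binom kj(-\gamma)^{k-j}m^{\underline j}$. Their exponential generating function $e^{-\gamma x}(1+x)^m$ gives the standard identities

$$\mathcal C_{k+1}(m)=(m-k-\gamma)\mathcal C_k(m)-k\gamma\,\mathcal C_{k-1}(m)=m\,\mathcal C_k(m-1)-\gamma\,\mathcal C_k(m), \tag{5}$$

$$\gamma[\mathcal C_n(m+1)-\mathcal C_n(m)]=\gamma n\,\mathcal C_{n-1}(m)=m[\mathcal C_n(m)-\mathcal C_n(m-1)]-n\,\mathcal C_n(m). \tag{6}$$

Also, $\mathcal C_n(n;\gamma)=n!L_n(\gamma)$ and $\mathcal C_n(n-1;\gamma)=(n-1)!\,\gamma L_n'(\gamma)$.

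For $\gamma>0$, let $J_\gamma$ be the symmetric tridiagonal matrix with diagonal entries $k+\gamma$ $(0\le k<n)$ and off-diagonal entries $\sqrt{k\gamma}$ $(1\le k<n)$. By (5), $(-1)^k\mathcal C_k(m)$ is the $k$th leading principal minor of $J_\gamma-mI$. Hence the zeros $m_1<\dots<m_n$ of $\mathcal C_n$ are real and strictly interlace those of $\mathcal C_{n-1}$. They are positive, because the nonzero terms of $\mathcal C_n(m)$ have one sign for $m\le0$.

**Lemma 2.** *Let $n\ge2$.*

*(a) $m_{j+1}>m_j+1$.*

*(b) $m_1(\gamma)<n-1$ for $\gamma<\ell_n'$, and $dm_1/d\gamma\ge1/2$ for $\gamma\ge\ell_n'$. Also $m_1(\ell'_n)=n-1$ and $m_1(\ell_n)=n$.*

*(c) If $n\ge3$ and $\gamma\ge\ell_n'$, then $m_{j+1}>m_j+3$.*

**Proof.** (a) This fact is classical. By (6), $\mathcal C_n(m_j+1)=n\mathcal C_{n-1}(m_j)$ alternates in sign. Each interval $(m_j+1,m_{j+1}+1)$ thus contains a zero. None of these zeros is $m_1$, so they are $m_2,\dots,m_n$ in order.

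(b) If $y$ is a unit eigenvector of $J_\gamma$ for $m_1$, then

$$\frac{dm_1}{d\gamma}=y^\top\frac{dJ_\gamma}{d\gamma}y=\frac{\gamma+m_1-\sum_kky_k^2}{2\gamma}.$$

This is at least $1/2$ whenever $m_1\ge n-1$. Since $m_1(0^+)=0$ and $m_1\ge\gamma-2\sqrt{n\gamma}$, the function $m_1$ crosses each of the levels $n-1$ and $n$ exactly once. These crossings are the last zeros of $\mathcal C_n(n-1;\cdot)$ and $\mathcal C_n(n;\cdot)$.

(c) The zeros of $L_n'$ are distinct and have mean $n$, so $\gamma>n$. Put $y_i=\mathcal C_n(m_j+i)/\mathcal C_n(m_j+1)$, so that $y_0=0$ and $y_1=1$. By (6),

$$\gamma(y_2-y_1)=m_j+1-n\ge0,\qquad \gamma(y_3-y_2)\ge-ny_2 .$$

Hence $y_1,y_2,y_3>0$. By (a), a closed unit interval contains at most one zero, and all zeros are simple. So $(m_j,m_j+3]$ contains none. ∎

## 3 Exact ranges for the separation principle

Let $N=\operatorname{diag}\{n,\dots,1\}$, $\tau=\log(t_f/s)$ and $(X,E,Y)=(s^{-N}z,\,s^{-N}e,\,s^{-N}\zeta)$. With $K=\kappa B^\top P(\gamma_c)$, we have $u^*=-K(X-E-Y)$. Writing $w=u-u^*$, the closed loop in the time $\tau$ is

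$$X'=F_cX+BK(E+Y)+Bw+\tilde f_1,\qquad E'=F_oE+\tilde f_2,\qquad Y'=(N-\tfrac{\gamma_o}2I)Y, \tag{7}$$

where $F_c=A+N-BK$ and $F_o=A+N-\frac12Q(\gamma_o)C^\top C$.

The scaling multiplies the coupling from component $l$ to component $j\ge l$ by $s^{j+1-l}$. Assumption 1 therefore gives, with $M_0=M_0(n,\theta,t_f)$,

$$|\tilde f_1|+|\tilde f_2|\le M_0e^{-\tau}(|X|+|Y|). \tag{8}$$

### 3.1 Hybrid observer

**Lemma 3.** *Every eigenvalue of $F_o$ has real part at most $n-\gamma_o/2$.*

**Proof.** Write $\gamma=\gamma_o$. An eigenvalue $n-m$ gives a solution $e_1=s^m$ of

$$e_1^{(n)}+\tfrac12\sum_{j=1}^n\tbinom nj(\varrho^je_1)^{(n-j)}=0 .$$

Thus $(n-1-m)^{\underline n}+\mathcal H_n(m)=0$, where $\mathcal H_k(m)=\mathcal C_k(k-1-m;-\gamma)$.

Put $U_k(m)=\mathcal H_{k+1}(m)/\mathcal H_k(m-1)$, so that $U_0=\gamma-m$. The two identities in (5) read

$$U_k(m)=\gamma-m+\frac{k\gamma}{U_{k-1}(m-1)},\qquad \frac{(k-m)\mathcal H_k(m)}{\mathcal H_{k+1}(m)}=1-\frac\gamma{U_k(m)}.$$

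On the half-plane $\operatorname{Re}m<\gamma/2$, induction with the first identity shows that $\mathcal H_k\ne0$ and $\operatorname{Re}U_k>\gamma/2$. Hence $|1-\gamma/U_k|<1$. Multiplying the second identity over $k<n$ gives $|(n-1-m)^{\underline n}|<|\mathcal H_n(m)|$. So this half-plane contains no root. ∎

### 3.2 Controller

Let $g_2=3$, and for $n\ne2$ let $g_n$ be the largest real root of $L_n=-1$. Put $\gamma_n^*=g_n$ if $\kappa=1/2$, and $\gamma_n^*=\ell_n$ if $\kappa=1$.

**Lemma 4.** *The matrix $F_c$ is Hurwitz if and only if $\gamma_c>\gamma_n^*$. For $\gamma_c<\gamma_n^*$ it has an eigenvalue with positive real part. For $n\ge3$, $|g_n-\ell_n|<2^{4-n}$.*

**Proof.** Write $\gamma=\gamma_c$. Substituting $z_1=s^m$ shows that the eigenvalues are $-\alpha$, where $m=n+\alpha$ solves

$$(1-\kappa)m^{\underline n}+\kappa\,\mathcal C_n(m;\gamma)=0. \tag{9}$$

For $n=1$ the root is $m=\kappa\gamma$. For $\kappa=1$ and $n\ge2$, use Lemma 2(b). For $\kappa=1/2$ and $n=2$, the equation is $2\alpha^2-2(\gamma-3)\alpha+(\gamma-2)^2=0$, which gives the claim. It remains to treat $\kappa=1/2$ and $n\ge3$.

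**Step 1: location of $g_n$.** For $\gamma\ge\ell'_n$ put

$$a_j=m_j-n,\qquad R=\prod_{j=2}^n\frac{a_j}j,\qquad \phi(\alpha)=\prod_{j=1}^n\frac{a_j-\alpha}{j+\alpha}.$$

Lemma 2 gives $a_j>a_1+3(j-1)\ge3j-4\ge j$ for $j\ge2$. Hence $R>\frac53\,2^{n-3}$.

On $[\ell_n',\infty)$, the quantity $\phi(0)=a_1R=(-1)^nL_n(\gamma)$ increases from a value below $-1$ to infinity. So $g_n$ exists and exceeds $\ell_n'$. At $\gamma=g_n$ we have $|a_1|=1/R$, and Lemma 2(b) gives $|g_n-\ell_n|\le2/R<2^{4-n}$.

**Step 2: necessity.** The polynomial $(-1)^n[m^{\underline n}+\mathcal C_n(m)]$ tends to $+\infty$ as $m\to-\infty$.

If $\gamma\le\ell'_n$, the integer $\lceil m_1\rceil\le n-1$ lies in $[m_1,m_2)$, and the polynomial is nonpositive there. If $\ell_n'<\gamma<g_n$, it is negative at $m=n$. In both cases there is a real root $m<n$. For $\gamma=g_n$, $m=n$ is a root.

**Step 3: sufficiency.** By (4), $F_c$ is Hurwitz for $\gamma>1+\ell_n$. By continuity, it suffices to exclude imaginary roots for $\gamma>g_n$. The root $\alpha=0$ is excluded by the definition of $g_n$. Suppose that $\alpha=\mathrm i\omega$ is a root with $\omega>0$, so that $\phi(\mathrm i\omega)=(-1)^{n+1}$.

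With $\vartheta=1/(1+\omega^2)$, concavity of $x^\vartheta$ gives, for every $j$,

$$\frac{a_j^2+\omega^2}{j^2+\omega^2}\ge1+\vartheta\Big(\frac{a_j^2}{j^2}-1\Big)\ge\Big|\frac{a_j}j\Big|^{2\vartheta}. \tag{10}$$

Therefore $|a_1|R\le1$. For odd $n$ this contradicts $\gamma>g_n$.

For even $n\ge4$ it gives $|a_1|<0.3$, so $a_j>3j-3.3$. Let

$$H=\sum_{j=1}^n\frac1j+\sum_{j=2}^n\frac1{a_j}>1 .$$

For $n=4$ these bounds give $R>5.57$ and $H<2.75$. Each further index more than doubles the lower bound on $R$ and adds less than $1$ to the upper bound on $H$. Thus $R>2H$.

If $\omega\ge1/H$, apply (10) for $j\ge2$ only:

$$\vartheta^{-1}\log|\phi(\mathrm i\omega)|^2\ge2\log R-(1+\omega^2)\log(1+\omega^{-2}).$$

The subtracted term decreases in $\omega$, so it is at most $(1+H^{-2})\log(1+H^2)\le2\log(2H)$. Hence $|\phi(\mathrm i\omega)|>1$, a contradiction.

If $\omega<1/H$, then $\phi(\mathrm i\omega)$ is a positive multiple of $(a_1-\mathrm i\omega)e^{-\mathrm i\Theta}$ with $0<\Theta\le\omega H<1$. Since $\omega\cos\Theta>\omega/2>|a_1|\sin\Theta$, it is not real. This is again a contradiction. ∎

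### 3.3 Consensus tracking

We combine a relative threshold (Tabuada, 2007) with a waiting time:

$$t_{k+1}=\inf\Big\{t\ge t_k+\delta(t_f-t_k):\ |u^*(t)-u^*(t_k)|\ge\delta\sqrt{r\nu^\top P\nu}\Big\}. \tag{11}$$

Unlike (2), this rule does not use the unmeasured error $z$. Its events cannot accumulate before $t_f$.

**Theorem 1** (Exact separation ranges). *Consider the scheme of Section 2.1 with $\kappa\in\{1/2,1\}$.*

*i) With continuous updating, tracking is achieved if and only if*

$$\gamma_c>\gamma_n^*\quad\text{and}\quad\gamma_o>2n. \tag{12}$$

*If $\gamma_c<\gamma_n^*$ or $\gamma_o<2n$, then for $f=0$ some solution has $z\not\to0$ or an unbounded input.*

*ii) Under (12), rule (11) achieves tracking for $0<\delta\le\delta_0$, where $\delta_0>0$ depends only on $n,\kappa,\gamma_c$.*

*iii) Let $(n,\kappa)\ne(2,1/2)$ and $f=0$. If $\gamma_c=\gamma_n^*$ or $\gamma_o=2n$, some initial state produces a nonzero constant input, whatever the update times. Hence no triggering rule achieves tracking on a larger product of half-lines than (12).*

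**Proof.** **Part 1: sufficiency.** Choose $\mu_c\in(0,1]$ such that $F_c+2\mu_cI$ is Hurwitz. Then choose $\mu\in(0,\mu_c]$ with $\mu<\gamma_o/2-n$. For finite $\bar\tau$, put $\|g\|_*=\sup_{\tau\le\bar\tau}e^{\mu\tau}|g(\tau)|$. Below, constants $c$ depend only on $n,\kappa,\gamma_c$. Constants $M$ are independent of $\bar\tau$ and of the initial state.

Variation of constants in (7) gives

$$\|X\|_*+\|X'\|_*\le c\big(|X(0)|+\|E\|_*+\|Y\|_*+\|w\|_*+\|\tilde f_1\|_*\big).$$

For $\delta\le1/2$, a waiting period has $\tau$-length at most $2\delta$, and during it $w$ is the increment of $K(X-E-Y)$. After the waiting period, $|w|\le c\delta|X-E-Y|$. Thus

$$\|w\|_*\le c\delta(\|X\|_*+\|X'\|_*)+c(\|E\|_*+\|Y\|_*).$$

For $\delta\le\delta_0(n,\kappa,\gamma_c)$, and also when $w=0$, it follows that

$$\|X\|_*+\|w\|_*\le c\big(|X(0)|+\|E\|_*+\|Y\|_*+\|\tilde f_1\|_*\big).$$

Lemma 3 gives $\|E\|_*+\|Y\|_*\le M(|\chi(0)|+\|\tilde f_2\|_*)$.

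On a bounded $\tau$-interval, Gronwall's inequality bounds the solution by a multiple of $|\chi(0)|$. So (8) gives, for every $\epsilon>0$,

$$\|\tilde f_1\|_*+\|\tilde f_2\|_*\le\epsilon(\|X\|_*+\|Y\|_*)+M_\epsilon|\chi(0)|.$$

Taking $\epsilon$ small bounds all these norms by $M|\chi(0)|$. Letting $\bar\tau\to\infty$ proves tracking.

**Part 2: necessity.** Let $f=0$ and $E=0$. Suppose $z\to0$. Integrating backwards from $t_f$ shows that $X$ is bounded if $u$ is bounded, and that $X\to0$ if $u\to0$.

With $Y=0$, Lemma 4 now gives the claims in i) about $\gamma_c$. With $Y(0)=C^\top$ we have

$$u+KX=KY=\kappa\gamma_c^n\,e^{(n-\gamma_o/2)\tau},$$

which gives the claims about $\gamma_o$.

For iii), note from (9) that $F_c$ is singular when $\gamma_c=\gamma_n^*$. If $F_c$ is singular, take $Y=0$ and $X\ne0$ in its kernel. Otherwise $\gamma_o=2n$, and we take $Y=C^\top$ and $X=-F_c^{-1}BKY\ne0$.

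Both choices are equilibria of (7) with $w=0$. So $u^*$ is constant, and sampling has no effect. Finally, $(A+N)X+Bu=0$ with $A+N$ invertible forces $u\ne0$. ∎

### 3.4 Other gain schedules

For the full gain, the barrier $\ell_n$ does not depend on the choice $r=\gamma_c/s$.

**Theorem 2** (Comparison of schedules). *Let $n\ge2$, $\gamma\ge\ell_n$ and $m=m_1(\gamma)$. Consider $\dot z=Az+Bu$ with $u=-B^\top P(r(t))z$, where $r$ is positive, nondecreasing and locally absolutely continuous on $[0,t_f)$.*

*i) If $sr(t)\le\gamma$ throughout, some solution satisfies $z_1\ge s^m$.*

*ii) If $sr(t)\ge\gamma$ throughout, every solution satisfies $z_1=O(s^m)$. If $sr$ is also bounded, then $z_j=O(s^{m-j+1})$ and $u=O(s^{m-n})$.*

In particular, no such schedule with $sr\le\ell_n$ makes $(z,u)\to0$ for all solutions, since that would force $z_1=o(s^n)$. Every such schedule with $\ell_n<\inf sr\le\sup sr<\infty$ does so, with no bound on $\dot r$.

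**Proof.** The coordinates $y_k=(D+r)^k$ obey

$$\dot y_k=y_{k+1}-ry_k+k\dot r\,y_{k-1}\quad(0\le k<n),\qquad y_n=0. \tag{13}$$

The off-diagonal coefficients are nonnegative, so the comparison principle for cooperative systems applies (Smith, 1995).

The same coordinates of the test function $s^m$ are $\bar y_k=(-1)^ks^{m-k}\mathcal C_k(m;sr)$. They satisfy (13) except for the condition $y_n=0$. Their signs are those of the leading principal minors of $J_{sr}-mI$.

In case ii), Lemma 2(b) gives $m\le m_1(sr)$. Hence $\bar y_k>0$ for $k<n$ and $\bar y_n\ge0$. So $\bar y$ is a positive supersolution, and $|y_k|\le M\bar y_k$. Expanding $D^j=((D+r)-r)^j$ gives the stated bounds.

In case i), $m\ge m_1(sr)$, so there is a least $l(t)\in\{1,\dots,n\}$ with $\bar y_l\le0$. Put $\underline y_k=\bar y_k$ for $k<l$, and $\underline y_k=0$ otherwise.

This function is locally absolutely continuous. Indeed, $l$ is locally constant unless $l<n$ and $\bar y_l=0$. At such a time, (5) gives $\bar y_{l+1}<0$. Nearby, component $l$ is then $\max\{\bar y_l,0\}$ and the later components vanish.

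The function $\underline y$ is a subsolution of (13). For $k<l$ this follows from $\bar y_{k+1}\le\underline y_{k+1}$. For $k\ge l$, the component $\underline y_k$ is at its minimum, so its derivative is zero wherever it exists, while the right side of (13) is nonnegative. The solution starting at $\underline y(0)$ therefore has $z_1=y_0\ge s^m$. ∎

## 4 From gain ranges to triggering thresholds

Throughout this section $f=0$ and $e=\zeta=0$. The latter condition persists once it holds initially.

### 4.1 The fastest mode

Let $\kappa=1/2$, $n\ge3$ and $\gamma_c\ge n$. Summing geometric series shows that $S$ has the eigenvectors $(e^{\mathrm ik\vartheta})_k$, where $\vartheta=(2j+1)\pi/n$ and $0\le j<n$. The eigenvalues are $-\frac{\mathrm i}2\cot(\vartheta/2)$. Set

$$\omega_n=\tfrac12\cot\frac\pi{2n},\qquad \Sigma=\frac S{\omega_n},\qquad \hat b=\frac b{\sqrt n},\qquad c_n=\frac n{2\omega_n}\to\frac\pi2 .$$

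The skew-symmetric matrix $\Sigma$ has simple eigenvalues $\pm\mathrm i$. All its other eigenvalues have modulus at most $1/3$. Let $\Pi$ be the orthogonal projection onto the real plane belonging to $\pm\mathrm i$. Then

$$\beta:=|\Pi\hat b|=\frac{\sqrt2}{n\sin(\pi/2n)}\to\frac{\sqrt8}\pi ,$$

and $v_1=\Pi\hat b/\beta$, $v_2=\Sigma v_1$ form an orthonormal basis of that plane.

From now on, primes refer to the time $\eta=\omega_n\gamma_c\log(t_f/s)$. Put $q=\hat b^\top p$ and $d=q(\eta)-q(\eta_k)$, where $\eta_k$ is the latest update. Lemma 1 gives

$$p'=(\Sigma+W)p+c_n\hat b\,d,\qquad W=\frac{G/\gamma_c-I/2}{\omega_n},\qquad \|W\|=O(1/n), \tag{14}$$

$$\Psi=n\big[(d-\tilde d)^2+\tilde d^{\,2}\big],\qquad \tilde d=\hat b^\top\big(I-e^{-G(\eta-\eta_k)/(\omega_n\gamma_c)}\big)p. \tag{15}$$

These equations and rule (2) are invariant under shifts of $\eta$ and under multiplication of $p$ by a nonzero constant.

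### 4.2 Blow-up under the triggering rule

**Theorem 3** (Failure at every large order). *There is an absolute constant $K_0$ with the following property. Let $\kappa=1/2$, $\gamma_c\ge n$ and*

$$K_0n^{-1/3}\le\sigma\le1 .$$

*For any $\gamma_o$ and $t_f$, the loop with rule (2) has a solution on $[0,t_f)$ whose events do not accumulate before $t_f$ and which satisfies, for some $M>0$,*

$$|z(t)|\ge M^{-1}(t_f-t)^{-\gamma_cn^{1/4}\sigma^{3/4}/125}.$$

*In particular, this holds for $\sigma=1/2$, all $n\ge8K_0^3$ and all gains in (1).*

**Proof.** Put $\epsilon=\sqrt{\sigma/n}$. The symbols $O$ and $o$ refer to $K_0\to\infty$ and are uniform in all other parameters. The hypothesis gives

$$n\to\infty,\qquad \epsilon^2\le1/n=o(\epsilon^{3/2}).$$

Start from $p(0)=-v_2+\epsilon y$, where $y\perp v_2$ and $|y|$ is bounded by an absolute constant determined in Step 3. We work on $0\le\eta\le4$. The aim is to choose $y$ so that $p$ returns to a negative multiple of $p(0)$ at an event.

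**Step 1: averaging.** By (2) and (15), $|d|\le\sqrt2\,\epsilon|p|$. With $p^0=v_1\sin\eta-v_2\cos\eta$, equation (14) gives

$$p=p^0+O(\epsilon),\quad |p|'=O(\epsilon),\quad q=\beta\sin\eta+O(\epsilon),\quad q'=\beta\cos\eta+O(\epsilon). \tag{16}$$

Also, $\tilde d$ starts from zero at each update and $\tilde d'=O(1/n)$. Writing $h_k=\eta_k-\eta_{k-1}$ and $\Delta_k=q(\eta_k)-q(\eta_{k-1})$, we get

$$|\Delta_k|=\epsilon|p(\eta_k)|+O(h_k/n). \tag{17}$$

So $h_k$ is at least a constant multiple of $\epsilon$. The solution therefore exists on $[0,4]$ and has $O(1/\epsilon)$ events there.

On each holding interval, $\sin\eta$ varies by $O(\epsilon)$. Its length is thus $O(\epsilon^{1/2})$, and it is $O(\epsilon^{3/4})$ if the interval is at distance at least $\epsilon^{1/4}$ from $\pi/2$. The remaining intervals have total length $O(\epsilon^{1/4})$. Hence

$$\sum_kh_k^2=O(\epsilon^{3/4}). \tag{18}$$

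On a complete interval at distance at least $\epsilon^{1/4}$ from $\pi/2$, $q'$ is constant up to a factor $1+o(1)$. So $d$ has mean $(\frac12+o(1))\,\epsilon\operatorname{sgn}\cos\eta$ there. It follows that $\int_0^\eta(d-\frac\epsilon2\operatorname{sgn}\cos)=o(\epsilon)$ uniformly. Variation of constants and integration by parts give

$$p=p^0+\epsilon\big(e^{\Sigma\eta}y+p^1\big)+o(\epsilon),\qquad p^1(\eta)=\frac{c_n}2\int_0^\eta e^{\Sigma(\eta-x)}\hat b\operatorname{sgn}(\cos x)\,dx. \tag{19}$$

Since $y\perp v_2$, we have $|p|=1+\epsilon\varphi+o(\epsilon)$. Here $\varphi=\langle p^0,p^1\rangle$ is uniformly Lipschitz and independent of $y$. Equation (17) becomes

$$\Delta_k=\epsilon\operatorname{sgn}\Delta_k+\epsilon\varphi(\eta_k)\Delta_k+o(\epsilon^2)+O(h_k/n).$$

Summing, with the integers $j_k=\sum_{i\le k}\operatorname{sgn}\Delta_i$, yields

$$q(\eta_k)=\epsilon\big[\hat b^\top y+j_k+\Gamma(\eta_k)\big]+o(\epsilon),\qquad \Gamma(\eta)=\beta\int_0^\eta\varphi(x)\cos x\,dx. \tag{20}$$

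**Step 2: continuity of the events.** Define the affine function

$$\Lambda(y)=\beta/\epsilon+\hat b^\top(e^{\Sigma\pi/2}-I)y+\hat b^\top p^1(\pi/2)-\Gamma(\pi/2).$$

If $|\eta_k-\pi/2|\le\sqrt\epsilon/2$, then (19) and (20) give

$$|\Lambda(y)-j_k|=\beta(1-\sin\eta_k)/\epsilon+o(1)\le1/8+o(1).$$

Suppose from now on that $\operatorname{dist}(\Lambda(y),\mathbb Z)\ge1/5$. Then there is no such event. By (16), $q'(\eta_k^\pm)$ has the sign of $\cos\eta_k$ and modulus at least $\sqrt\epsilon/3$.

The left derivative of $(\Psi-\sigma V)/n$ at $\eta_k$ is therefore $(2+o(1))\Delta_kq'(\eta_k^-)\ne0$. Each event is thus a first zero, reached transversally from below. Consequently, the event times and states depend continuously on $y$, and $\operatorname{sgn}\Delta_k=\operatorname{sgn}\cos\eta_k$.

**Step 3: a returning ray.** The integers $j_k$ rise by unit steps before $\pi/2$ and fall by unit steps afterwards. Fix $j\in\{0,1\}$. By (16) and (20), exactly one event $\eta_*=\eta_{k^*}>\pi/2$ has $j_{k^*}=j$, and $\eta_*=\pi+O(\epsilon)$. Write

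$$p(\eta_*)=-\lambda(-v_2+\epsilon y^+),\qquad y^+\perp v_2,\qquad \lambda=1+O(\epsilon).$$

Use the coordinates $\hat b^\top y$ and $y_\perp=(I-\Pi)y$ on $v_2^\perp$. They define a norm uniformly equivalent to $|y|$. By (19) and (20),

$$\hat b^\top y^+=-\hat b^\top y-j-\Gamma(\pi)+o(1),\qquad y_\perp^+=-e^{\Sigma\pi}y_\perp-p^1_\perp(\pi)+o(1).$$

Let $\mathcal L$ be the linear part of the affine map obtained by dropping the errors. On the range of $I-\Pi$, the orthogonal matrix $e^{\Sigma\pi}$ has eigenvalues with arguments in $[-\pi/3,\pi/3]$. So $(I-\mathcal L)^{-1}$ is uniformly bounded, and the affine map has a unique fixed point $y^{(j)}$, bounded by an absolute constant. We take this constant plus one as the bound on $|y|$.

The two fixed points satisfy $y^{(1)}-y^{(0)}=-v_1/(2\beta)$. Hence

$$\Lambda(y^{(1)})-\Lambda(y^{(0)})=1/2 .$$

For one choice of $j$, therefore, $\operatorname{dist}(\Lambda(y^{(j)}),\mathbb Z)\ge1/4$. Since $\Lambda$ is $2$-Lipschitz, Step 2 applies on the closed ball of radius $1/40$ about $y^{(j)}$. The continuous map

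$$y\mapsto y+(I-\mathcal L)^{-1}(y^+-y)=y^{(j)}+o(1)$$

sends this ball into itself. Brouwer's theorem gives a point with $y^+=y$. By invariance, the corresponding solution satisfies $p(\eta+\eta_*)=-\lambda p(\eta)$ for all $\eta\ge0$, and its events are periodic in $\eta$.

**Step 4: the ray expands.** We follow $|p'|^2$ instead of $|p|^2$. Between events, $p''=(\Sigma+W+c_n\hat b\hat b^\top)p'$. Hence

$$q'''=O(1),\qquad (|p'|^2)'=2c_nq'^2+O(1/n).$$

At $\eta_k$, the vector $p'$ jumps by $-c_n\hat b\Delta_k$. So $|p'|^2$ jumps by $-c_n\Delta_k[q'(\eta_k^-)+q'(\eta_k^+)]$.

Add these changes from $0^+$ to $\eta_*^+$, and assign each term $\Delta_kq'(\eta_k^+)$ to the following interval. With $\Delta_0=-\Delta_{k^*}/\lambda$, the last such term equals $\Delta_0q'(0^+)+O(\epsilon^2)$, and we assign it to the first interval. By (16) and (17), $\sum_{k=1}^{k^*}\big||\Delta_k|-|\Delta_{k-1}|\big|=O(1/n)$. Using the signs from Step 2, we obtain

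$$(\lambda^2-1)|p'(0^+)|^2=c_n\sum_{k=1}^{k^*}T_k+O(1/n), \tag{21}$$

where

$$T_k=2\int_{\eta_{k-1}}^{\eta_k}q'^2\,d\eta-|\Delta_k|\big(|q'(\eta_{k-1}^+)|+|q'(\eta_k^-)|\big).$$

If the interval does not contain $\pi/2$, the Cauchy–Schwarz inequality and the error bound of the trapezoidal rule give

$$T_k\ge\frac{2\Delta_k}{h_k}\Big[\Delta_k-\frac{h_k}2\big(q'(\eta_{k-1}^+)+q'(\eta_k^-)\big)\Big]=O(\epsilon h_k^2).$$

By (18), these intervals together contribute at least $-O(\epsilon^{7/4})$.

The remaining interval is $[\pi/2-a\sqrt\epsilon,\ \pi/2+\bar a\sqrt\epsilon]$, where $a$ and $\bar a$ are bounded and at least $1/2$. On it, $q'=-\beta(\eta-\pi/2)+O(\epsilon)$ and $\Delta_k<0$. Thus $|\Delta_k|=\frac\beta2(\bar a^2-a^2)\epsilon+O(\epsilon^{3/2})$, and

$$\begin{aligned}T_k&=\beta^2\epsilon^{3/2}\Big[\tfrac23(a^3+\bar a^3)-\tfrac12(\bar a^2-a^2)(a+\bar a)\Big]+O(\epsilon^2)\\&=\tfrac16\beta^2\epsilon^{3/2}(a+\bar a)\big[(\bar a-2a)^2+3a^2\big]+O(\epsilon^2)\\&\ge\tfrac18\beta^2\epsilon^{3/2}+O(\epsilon^2).\end{aligned}$$

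This term dominates all the errors in (21). Hence $\log\lambda\ge(\frac1{4\pi}+o(1))\epsilon^{3/2}$.

Along the solution, $|p|$ is comparable to $s^{-\rho}$, where

$$\rho=\frac{\omega_n\gamma_c\log\lambda}{\eta_*}\ge\frac{1+o(1)}{4\pi^3}\,\gamma_cn^{1/4}\sigma^{3/4}.$$

Finally, $|p|\le Ms^{-n}|z|$ with $M$ independent of $t$, while $n\le\gamma_c=o(\rho)$ and $4\pi^3<125$. This proves the bound. ∎

**Remark 1.** The conflict with Theorem 1 of CYW can be traced in their proof. In their notation, the first diagonal block of their pencil forces $\kappa_i\ge\delta_i/2=n/2$. Their coefficient $\kappa_{ci}=\frac12-(2+\xi_i)/\gamma_{ci}-\kappa_i$ is then negative, whereas the proof needs it positive. We have not computed $K_0$, and Theorem 3 says nothing about small orders such as the order two used in their simulations.

### 4.3 Safe thresholds

A Lyapunov proof such as that of CYW uses rule (2) only through the inequality $\Psi\le\sigma V$. Call $\sigma$ *safe* if $(z,u)\to0$ along every sampled solution that satisfies this inequality and whose updates do not accumulate before $t_f$.

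**Theorem 4** (Order of the safe threshold). *Let $f=0$, $e=\zeta=0$ and $\gamma_c>2(1+\ell_n)$.*

*i) The threshold $1/(8n)$ is safe for $\kappa=1/2$, and $1/4$ is safe for $\kappa=1$.*

*ii) For $\kappa=1/2$ and all $n$ above an absolute constant, $500/n$ is not safe. There is a fixed sequence of update times for which every solution satisfies $\Psi\le500V/n$ and some solution has $|z|\to\infty$.*

**Proof.** **Part 1.** The input error satisfies $w^2\le2\kappa^2\Psi$. The last two terms in the bracket of (4) are therefore at most $\sqrt{2n\sigma}\,V$ for $\kappa=1/2$, and at most $w^2\le2\sigma V$ for $\kappa=1$. Both bounds equal $V/2$ at the stated thresholds. Since $(1+\ell_n)/\gamma_c<1/2$, it follows that $V\to0$, and hence $(z,u)\to0$.

**Part 2.** We excite the fastest mode by parametric resonance. Let $h=24/n$, and repeat the following pattern with period $\eta_*=\pi-h/2$. Take $\lfloor\pi/(2h)\rfloor$ steps of length $h$, and fill the rest of the period with steps of length at most $h/n$.

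Let $a(\eta)\le h$ be the time since the latest update. By (14) and (15),

$$d=a\,\hat b^\top\Sigma p+O(n^{-2})|p|,\qquad \tilde d=O(n^{-2})|p| .$$

Since $(Sb)_k=k-(n-1)/2$, we have $|\Sigma\hat b|^2\to\pi^2/12$. Hence $\Psi\le(48\pi^2+o(1))V/n\le500V/n$.

The transition matrix over one period is

$$\Phi=e^{\Sigma\eta_*}\Big[I+\int_0^{\eta_*}e^{-\Sigma\eta}\big(W+c_na\,\hat b\hat b^\top\Sigma\big)e^{\Sigma\eta}d\eta\Big]+O(n^{-2}).$$

The entries of $G(e^{\pm\mathrm i\pi k/n})_k$ have modulus at most $1+\pi$. So $\|G\Pi\|=O(1)$ and $\Pi W\Pi=-\frac\pi{2n}\Pi+O(n^{-2})$.

Up to an error $O(n^{-2})$ in the integral, $a$ may be replaced by $h/2$ on $[0,\pi/2]$ and by zero elsewhere. In the basis $v_1,v_2$,

$$\int_0^{\pi/2}\Pi e^{-\Sigma\eta}\hat b\hat b^\top\Sigma e^{\Sigma\eta}\Pi\,d\eta=\beta^2\begin{bmatrix}-1/2&-\pi/4\\ \pi/4&1/2\end{bmatrix}.$$

Since $c_n\beta^2h/2=(48+o(1))/(\pi n)$, the skew part cancels the shortening of the period. Thus

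$$\Pi\Phi\Pi=-I-\frac1n\operatorname{diag}\Big\{-\frac{24}\pi-\frac{\pi^2}2,\ \frac{24}\pi-\frac{\pi^2}2\Big\}+o(1/n).$$

The off-diagonal blocks of $\Phi$ are $O(1/n)$. Its complementary block is within $O(1/n)$ of an orthogonal matrix whose spectrum is at distance at least $\sqrt3$ from $-1$. Near $-1$, taking the Schur complement therefore changes the displayed block by $O(n^{-2})$.

Since $24/\pi-\pi^2/2=2.70\ldots$, the determinant of this Schur complement changes sign between $-1-2.8/n$ and $-1-2.6/n$. So $\Phi$ has a real eigenvalue in that interval. Along its eigenvector, $|p|$ grows at least like $s^{-\rho}$ with $\rho=(2.6/\pi^2+o(1))\gamma_c$. As $\gamma_c>4n$, we have $\rho>n$, and so $|z|\to\infty$. ∎

## 5 Numerical examples

Table 1 lists the lower endpoints of the ranges, rounded to two decimals. The additional condition $\gamma_c>t_f$ in (1) is not needed in Theorem 1.

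**Table 1.** Published and exact lower endpoints.

| $n$ | $\gamma_c$, CYW | $\gamma_c$, from (4) with $w=0$ | $\gamma_c$, exact, $\kappa=\frac12$ | $\gamma_c$, exact, $\kappa=1$ | $\gamma_o$, CYW | $\gamma_o$, exact |
|---|---|---|---|---|---|---|
| 1 | 4 | 2 | 2 | 1 | 2 | 2 |
| 2 | 8.83 | 4.41 | 3 | 3.41 | 4.5 | 4 |
| 3 | 14.58 | 7.29 | 6.52 | 6.29 | 6.67 | 6 |
| 4 | 20.79 | 10.40 | 9.32 | 9.40 | 8.75 | 8 |
| 5 | 27.28 | 13.64 | 12.66 | 12.64 | 10.8 | 10 |
| $n$ | $2+2\ell_n$ | $1+\ell_n$ | $g_n$ | $\ell_n$ | $2n+1-\frac1n$ | $2n$ |

The obstruction in Theorem 1 iii) can be checked by hand for $n=3$. Here $g_3=3+\sqrt[3]3+\sqrt[3]9$ solves $\gamma^3-9\gamma^2+18\gamma=12$. Along $z=(s^3,-3s^2,6s)$, the nominal input is

$$u^*=-\tfrac12(g_3^3-9g_3^2+18g_3)=-6=\dot z_3 .$$

This trajectory solves the closed loop for every sequence of updates, and its input does not vanish.

## 6 Conclusion

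The separation principle for this PLE scheme holds, with continuous updating, exactly on $(g_n,\infty)\times(2n,\infty)$, and a triggering rule with a small threshold attains the same region. The published controller bound can thus be asymptotically halved, and the observer bound lowered by $1-1/n$. The fixed threshold $1/2$ permits blow-up at every large order, and raising the gains does not help.

Two questions remain open. For rule (2) with $\kappa=1/2$, no additional updates and gains in (1), our bounds place the first failing threshold between the orders $n^{-1}$ and $n^{-1/3}$. We also do not know the best nondecreasing gain schedule for $\kappa=1/2$.
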